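# ESTIMATING TRACES FROM HEAVY-TAILED AND CORRUPTED MATRIX–VECTOR PRODUCTS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A stochastic matrix–vector product can be accurate on average and still be badly wrong on a given call. We determine the query cost of trace estimation from such products at every confidence level, allowing infinite variance and adversarial corruption. The matrix is $d$-dimensional and positive semidefinite, with trace in $[1,2]$. Fresh centered noise has $L^p$ size at most $\sigma$ in norm and $\sqrt\rho\,\sigma$ along the query, where $1<p\le2$ and $1/d\le\rho\le1$. Up to $t$ responses may be replaced. With $L=\log(1/\delta)$ and $\kappa=(d\sqrt\rho\,\sigma/\varepsilon)^{p/(p-1)}$, relative error $\varepsilon$ at failure probability $\delta$ costs

$$\Theta_p\left(\min\left\{d,\frac{\sqrt L}{\varepsilon}+\frac{L}{\log L}\right\}+\frac{L}{\log(1+1/\kappa)}+t(1+\kappa)\right)$$

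queries. The previously known noisy rate is the case $p=2$, $t=0$, $\delta=0.1$. The lower bound allows adaptive queries, while the estimator needs none: it treats its queries as an error-correcting code. We also obtain the rate for fixed noise covariance and show that the threshold $1/d$ for $\rho$ has the best possible order.

## 1 INTRODUCTION

A minibatch containing one extreme example can make a curvature product far less accurate than its variance suggests. A faulty worker can return a vector unrelated to the requested product. A trace estimate that is meant to fail only rarely must survive such responses without knowing which calls produced them.

Anonymous (2026) introduced an oracle model for products with fresh centered noise. For a noise parameter $D$, that paper proves the minimax order $\min\{d,\varepsilon^{-1}\}+D\varepsilon^{-2}$ under finite variance, at failure probability $0.1$. For smaller failure probability it repeats the whole estimator, and its upper and lower bounds no longer match. Each repetition pays again for the low-rank approximation, or *pilot*, used to reduce probe variance.

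We address two questions. What does high confidence cost when only a moment of the noise is controlled? What does each corrupted response add? Theorem 1 answers both with matching bounds. The cost separates into three terms: one for exact products, one for noise, and one for corruption. In particular, protection against bad responses does not multiply the cost of the pilot.

The estimator queries many linear combinations of a few random vectors and recovers their products by convex regression. Two decoded blocks supply the pilot. A third block compresses the matrix to a small one, whose trace is estimated with a second control variate and a median of means. Redundancy handles heavy tails and corruption together, and every query can be drawn before the first response arrives.

## 2 The Query Cost of Unreliable Responses

Fix $d\ge2$, $0<\varepsilon<1/8$ and $0<\delta\le0.1$, and put $L=\log(1/\delta)$. The unknown $A\in\mathbb R^{d\times d}$ is positive semidefinite (PSD), with $\tau=\operatorname{tr}(A)\in[1,2]$. An estimator must satisfy

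$$\Pr\{|\widehat\tau-\tau|\le\varepsilon\tau\}\ge1-\delta.\tag{1}$$

The *clean response* to a unit vector $v$ is $Av+\xi(v;Z)$. The seeds $Z$ are independent and identically distributed, and independent of the algorithm's randomness. The function $\xi$ is unknown and may depend on $A$. For given $1<p\le2$, $\sigma\ge0$ and $1/d\le\rho\le1$, every unit $v$ satisfies

$$\mathbb E\xi=0,\qquad \mathbb E\|\xi\|_2^p\le\sigma^p,\qquad \mathbb E|v^\top\xi|^p\le(\sqrt\rho\,\sigma)^p.\tag{2}$$

An adversary may replace at most $t$ clean responses by arbitrary vectors, where the integer $t\ge0$ is known. The adversary knows $A$, the noise law and the algorithm. It sees all queries submitted so far, including the whole current batch, and their clean responses. It has no other access to the algorithm's randomness. At $p=2$ and $t=0$, this is the model of Anonymous (2026).

Define

$$D=d^2\rho\sigma^2\ge d\sigma^2,\qquad \kappa=\left(\frac{\sqrt D}{\varepsilon}\right)^{p/(p-1)},\qquad N=\min\left\{d,\frac{\sqrt L}{\varepsilon}+\frac L{\log L}\right\}.$$

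**Theorem 1 (Minimax complexity at every confidence level).** *The smallest worst-case query count that achieves (1) over this class is, up to constants depending only on $p$,*

$$R=N+\frac{L}{\log(1+1/\kappa)}+t(1+\kappa),\tag{3}$$

*where the middle term is zero at $\kappa=0$. Algorithm 1 attains this order with queries that do not depend on any response. The lower bound holds for all randomized adaptive algorithms.*

**Where the three terms come from.** Hiding either a diffuse shift or a rank-one spike in the unqueried part of a Gaussian matrix forces the cost $N$. For the other two terms, an oracle for $(1+4\varepsilon)I/d$ imitates $I/d$ except on a random subset of calls. With too few queries, that subset is either empty with probability exceeding $\delta$ or small enough for the adversary to erase. Section 3 constructs the matching estimator, and Appendices A–C complete the proof.

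Table 1: Regimes of Theorem 1.

| Noise level | Minimax query order |
|---|---|
| $\kappa=0$ | $N+t$ |
| $0<\kappa\le1/2$ | $N+L/\log(1/\kappa)+t$ |
| $\kappa>1/2$ | $N+\kappa(L+t)$ |

Both sides of the earlier result improve even at $p=2$, $t=0$. There, Anonymous (2026) gives

$$\Omega\big(\min\{d,\varepsilon^{-1}\}+DL\varepsilon^{-2}\big)\quad\text{and}\quad O\big(L\min\{d,\varepsilon^{-1}\}+DL\varepsilon^{-2}\big).$$

For $d=\varepsilon^{-1}$, $D=\varepsilon^3$ and $L=\varepsilon^{-2}$, these have orders $\varepsilon^{-1}$ and $\varepsilon^{-3}$. The true order is $\varepsilon^{-2}/\log(1/\varepsilon)$, although $\varepsilon^{-1}$ exact products would reveal the whole matrix. Thus the noisy rate is not the exact-product cost plus $DL\varepsilon^{-2}$.

## 3 Turning redundant queries into error correction

Fix an integer $m\ge\max\{4,t\}$, and set

$$n=1024m,\qquad T=1+L/m,\qquad \theta=1-1/p.$$

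Then $e^{-mT}=e^{-m}\delta\le\delta/50$. The letter $C$ denotes an absolute constant that may change between occurrences. Since $T\ge1$, a factor $e^{CT}$ absorbs constants and fixed powers of $T$.

### 3.1 DECODING A BLOCK OF PRODUCTS

Given code vectors $x_1,\dots,x_n\in\mathbb R^k$ and vector observations $y_1,\dots,y_n$, let

$$\operatorname{Dec}(y)\in\arg\min_{\Theta}\sum_{i=1}^n\|y_i-\Theta x_i\|_2,$$

choosing the minimizer of least Frobenius norm. This is a vector-valued form of $\ell_1$ decoding (Candès and Tao, 2005; Dwork et al., 2007).

**Lemma 2 (Stable decoding).** *For each $k\le4m$ there are fixed unit vectors $x_1,\dots,x_n\in\mathbb R^k$ with the following property. Let $b_1,\dots,b_n$ be independent nonnegative variables with means at most $\mu$. Outside an event of probability at most $e^{-mT}$, all $\Theta,y$ such that $\|y_i-\Theta x_i\|_2\le b_i$ for all but $m$ indices satisfy*

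$$\|\operatorname{Dec}(y)-\Theta\|_{\mathrm F}\le8e^{9T}\sqrt k\,\mu.$$

*Proof.* Draw independent uniform sign vectors $z_i\in\{\pm1\}^k$, and let $\phi(s)=|s|-2(|s|-8)_+$. For a unit vector $a$, the variable $s=a^\top z_i$ has second moment $1$ and fourth moment at most $3$. Hölder's inequality and $(|s|-8)_+\le s^2/32$ give

$$\mathbb E\phi(s)\ge 3^{-1/2}-1/16>1/2.$$

The function $\phi$ is $1$-Lipschitz and vanishes at zero. With independent signs $\eta_i$, symmetrization and contraction (Boucheron et al., 2013, Chapter 11) give

$$\mathbb E\sup_{\|a\|_2=1}\sum_i\big[\mathbb E\phi(a^\top z_i)-\phi(a^\top z_i)\big]\le2\,\mathbb E\Big\|\sum_i\eta_iz_i\Big\|_2\le2\sqrt{nk}\le\frac n8.$$

Fix a realization whose supremum is at most $n/8$, and put $x_i=z_i/\sqrt k$. For any real numbers $s_i$ and index set $J$, we have $\sum_{i\notin J}|s_i|-\sum_{i\in J}|s_i|\ge\sum_i\phi(s_i)-16|J|$. Hence, whenever $|J|\le n/128$,

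$$\sum_{i\notin J}|a^\top x_i|-\sum_{i\in J}|a^\top x_i|\ge\frac{n\|a\|_2}{4\sqrt k}\qquad\text{for all }a.$$

Given a matrix $\Delta$, substitute $a=\Delta^\top\gamma$ and average over a standard Gaussian vector $\gamma$. We have $\mathbb E|\gamma^\top z|=\sqrt{2/\pi}\,\|z\|_2$. Jensen's inequality in a singular basis gives $\mathbb E\|\Delta^\top\gamma\|_2\ge\sqrt{2/\pi}\,\|\Delta\|_{\mathrm F}$. Therefore

$$\sum_{i\notin J}\|\Delta x_i\|_2-\sum_{i\in J}\|\Delta x_i\|_2\ge\frac{n\|\Delta\|_{\mathrm F}}{4\sqrt k}.\tag{4}$$

Set $\beta=e^{9T}\mu$. By Markov's inequality and independence, at least $m$ of the $b_i$ exceed $\beta$ with probability at most

$$\binom nm e^{-9mT}\le(1024e)^me^{-9mT}\le e^{-mT}.$$

Otherwise $J=\{i:\|y_i-\Theta x_i\|_2>\beta\}$ has at most $2m\le n/128$ elements. Take $\Delta=\operatorname{Dec}(y)-\Theta$. Optimality of the decoder and the triangle inequality bound the left side of (4) by $2\sum_{i\notin J}\|y_i-\Theta x_i\|_2\le2n\beta$. □

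The code is fixed once for each pair $(k,m)$, so its construction contributes no failure probability. It may be public.

### 3.2 A CODED ESTIMATOR THAT ATTAINS THE QUERY BOUND

For $z\ne0$, let $y(z)$ be $\|z\|_2$ times the response received for $z/\|z\|_2$. Each use of $y$ is a new call. Each decoding step below uses the code of the appropriate dimension.

> **Algorithm 1: Coded trace estimation**
>
> **Inputs:** $L$, $t$, and an integer $m\ge\max\{4,t\}$.
>
> 1. If $d\le4m$, set $k=d$, $H=\sqrt d\,I$ and $B=0$, and go to step 3. Otherwise set $k=4m$ and draw independent standard Gaussian matrices $G_1\in\mathbb R^{d\times2m}$ and $G_2,H\in\mathbb R^{d\times4m}$.
> 2. For $j=1,2$ in turn, obtain $Y_j=\operatorname{Dec}\big((y(G_jx_i))_{i\le n}\big)$. From $Y_1$, choose $Q$ with $2m$ orthonormal columns whose span contains its range. Set $B=Y_2(Q^\top G_2)^\dagger Q^\top$.
> 3. Write $w(x)=H^\top y(Hx)/k$, and obtain $\widehat K=\operatorname{Dec}\big((w(x_i))_{i\le n}\big)$.
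> 4. Set $g=\min\{m,\lceil L\rceil+t\}$ and $h=\lceil m/g\rceil$. Draw $4g+1$ blocks of $h$ independent uniform unit vectors $u\in\mathbb R^k$. Give each the score $\operatorname{tr}(\widehat K)+k\,u^\top\{w(u)-\widehat Ku\}$. Let $\widehat s$ be the median of the block means.
> 5. Return $\widehat\tau=\widehat s+\operatorname{tr}(B)-\operatorname{tr}(H^\top BH)/k$.
>
> **Query count:** at most $3n+(4g+1)h\le3082m$.

All queries can be drawn in advance. They are submitted in at most four successive batches, so that corruption of one batch cannot depend on a later one. When $t=0$, one batch suffices.

With $K=H^\top AH/k$, the error is

$$\widehat\tau-\tau=\big[\widehat s-\operatorname{tr}(K)\big]+\Big[\tfrac1k\operatorname{tr}\big(H^\top(A-B)H\big)-\operatorname{tr}(A-B)\Big].\tag{5}$$

The second bracket vanishes when $d\le4m$. To bound it otherwise, let $A_m$ be a best rank-$m$ approximation obtained by truncating an eigendecomposition, and define

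$$\omega(M)=\|M\|_{\mathrm{op}}+\frac{\|M\|_{\mathrm F}}{\sqrt m},\qquad \omega_0=\begin{cases}\omega(A-A_m),&d>4m,\\0,&d\le4m.\end{cases}$$

The next three statements hold for every symmetric $A$.

**Lemma 3 (Pilot error).** *If $d>4m$, then with probability at least $1-12e^{-mT}$,*

$$\|A-B\|_{\mathrm{op}}\le e^{CT}(\omega_0+\sqrt D),\qquad \|A-B\|_{\mathrm F}\le16\sqrt m\,\omega_0+e^{CT}(\omega_0+\sqrt D).$$

The leading Frobenius term has no factor $e^{CT}$. This matters when $L$ exceeds the number of queries.

**Lemma 4 (Compressed trace).** *With probability at least $1-3e^{-mT}-\delta^3$,*

$$|\widehat s-\operatorname{tr}(K)|\le e^{CT}\sqrt D\,(g/m)^\theta.$$

Here memorylessness of the noise is used. A clean response depends on only one direction in the range of $H$, so its noise cannot align with the others. Decoding *after* compression preserves this property against an adversary who has learned $H$.

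**Theorem 5 (Fixed-budget error).** *With probability at least $1-\delta$, Algorithm 1 satisfies*

$$|\widehat\tau-\tau|\le C\big(\sqrt L+e^{CL/m}\big)\omega_0+Ce^{CL/m}\sqrt D\left(\frac{L+t}{m}\right)^{\theta}.\tag{6}$$

Once $m$ is chosen, the algorithm uses none of $\sigma,\rho,p$. Appendix A proves Lemma 4 and Theorem 5 and gives the choice of $m$. Appendix C proves Lemma 3.

## 4 Noise geometry sets the range of the rate

Anonymous (2026, Theorem 6) shows that, at constant confidence, a query-independent covariance replaces $D$ by $d\sigma^2$. The same replacement is valid at every confidence level and corruption budget.

**Theorem 6 (Fixed covariance).** *Consider centered noise having the same unknown covariance $\Sigma$ at every query, with $\operatorname{tr}(\Sigma)\le\sigma^2$. The minimax order over this class is (3) with $\kappa=d\sigma^2/\varepsilon^2$, and Algorithm 1 attains it.*

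The assumption $\rho\ge1/d$ allows $D$ to pay for noise orthogonal to the query. Below this threshold, that noise has a cost of its own.

**Proposition 7 (Orthogonal noise).** *Take $p=2$, $t=0$, $\delta=0.1$, and allow any $\rho\ge0$ in (2). Achieving (1) requires*

$$\Omega\big(\min\{d,\ \varepsilon^{-2},\ \sigma^{1/2}\varepsilon^{-3/2}\}\big)$$

*queries.*

For an integer $a\ge1$, choose $\varepsilon=1/(9a)$, $d=a/\varepsilon$, $\sigma=a^2\varepsilon$ and $\rho=a^{-5}/d$. Then $D=\varepsilon$, so (3) has order $1/\varepsilon$, while Proposition 7 requires $\Omega(a/\varepsilon)$ calls. The ratio grows as $(d\rho)^{-1/5}$. Theorem 1 therefore cannot hold uniformly if the threshold $1/d$ is replaced by one of smaller order. The proofs are in Appendices A.4 and D.

## 5 Related work

The closest work is Anonymous (2026). We use its finite-variance model, its complete correction in step 4, and its unobserved-block lemma. Our noise lower bound quantifies the rare-response oracle in its Proposition 14, which follows Bahadur and Savage (1956). For scalar means, median-of-means bounds under $p$th moments appear in Bubeck et al. (2013), and corresponding lower bounds in Devroye et al. (2016).

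With exact products, Hutch++ uses $O(\sqrt L/\varepsilon+L)$ queries (Meyer et al., 2021). Jiang et al. (2021) attain that bound nonadaptively and prove a nonadaptive lower bound $\Omega(\sqrt L/\varepsilon+L/\log L)$. Woodruff et al. (2022) prove the adaptive bound $\Omega(\sqrt L/\varepsilon)$ for general matrices with nuclear-norm error. Appendix B uses the shifted and spiked Gaussian instances of these works to obtain the adaptive statement needed in our class.

The pilot is a generalized Nyström approximation (Clarkson and Woodruff, 2009; Nakatsukasa, 2020), as in nonadaptive Hutch++. Its analysis builds on Halko et al. (2011), and Chen et al. (2025) study its stability under perturbed products. Decoding with both gross and small errors is due to Dwork et al. (2007) and Candès and Randall (2008). The passage from scalar to vector null-space inequalities is also known (Lai and Liu, 2011). Data et al. (2019) protect distributed products against faulty workers by encoding the matrix. Our access model permits encoding only the queries.

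## 6 Discussion

When $D\le\varepsilon^2$, corruption adds only $O(t)$ calls. A constant fraction of the responses can then be arbitrary without changing the query order. When $D\ge\varepsilon^2$, one corrupted response costs as much, in order, as one additional unit of $\log(1/\delta)$. Adaptivity improves the cost by at most a constant factor in either regime.

These are query bounds. The constants are not optimized, the code is obtained by an existence argument, and we report no experiments. The upper bound uses memoryless clean noise and an adversary that cannot see future batches. We do not determine the rate without these assumptions, or the full rate for $\rho\ll1/d$.

## A QUERY BOUNDS AND COMPRESSED-TRACE PROOFS

We use four standard facts about Gaussian vectors and matrices with independent $N(0,1)$ entries.

- **(G1)** A $\Lambda$-Lipschitz function exceeds its mean by more than $\Lambda\sqrt{2\ell}$ with probability at most $e^{-\ell}$. The distance to a set of measure at least $1/2$ exceeds $\sqrt{2\ell}$ with probability at most $e^{-\ell}$ (Boucheron et al., 2013, Chapters 5 and 10).
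- **(G2)** For fixed $M,S$, we have $\mathbb E\|MGS\|_{\mathrm F}\le\|M\|_{\mathrm F}\|S\|_{\mathrm F}$ and $\mathbb E\|MGS\|_{\mathrm{op}}\le\|M\|_{\mathrm{op}}\|S\|_{\mathrm F}+\|M\|_{\mathrm F}\|S\|_{\mathrm{op}}$ (Halko et al., 2011, Proposition 10.1).
- **(G3)** If $X$ is $j\times2j$ with $j\ge4$, then $\mathbb E\|X^\dagger\|_{\mathrm F}^2=j/(j-1)$, and $\Pr\{\|X^\dagger\|_{\mathrm{op}}>4z/\sqrt j\}\le z^{-j}$ for $z\ge1$ (ibid., Propositions 10.2 and 10.4).
- **(G4)** For fixed $M$, we have $|\gamma^\top M\gamma-\operatorname{tr}M|\le C(\sqrt\ell\,\|M\|_{\mathrm F}+\ell\|M\|_{\mathrm{op}})$ with probability at least $1-2e^{-\ell}$ (Rudelson and Vershynin, 2013).

When $d>4m$, (G1) and (G2) show that each $G\in\{G_1,G_2,H\}$ satisfies

$$\|G\|_{\mathrm{op}}\le\sqrt d+\sqrt{4m}+\sqrt{2mT}\le3\sqrt{dT}\tag{7}$$

except with probability $e^{-mT}$. The final bound also holds for $H=\sqrt d\,I$.

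### A.1 THE COMPRESSED TRACE

*Proof of Lemma 4.* For a unit vector $x$, put $v=Hx/\|Hx\|_2$. A clean compressed response is $Kx+\zeta(x)$, where

$$\zeta(x)=\frac{\|Hx\|_2}{k}H^\top\xi(v;Z),\qquad k\,x^\top\zeta(x)=\|Hx\|_2^2\,v^\top\xi(v;Z).\tag{8}$$

We first bound $\widehat K-K$. Let $v_i$ and $\xi_i$ be the query and clean noise associated with $x_i$.

Suppose $d>4m$. The matrix $H(I-x_ix_i^\top)$ is independent of $(Hx_i,Z_i)$, which determines $\xi_i$. Conditional on that pair, $\|(I-x_ix_i^\top)H^\top\xi_i\|_2$ is distributed as $\|\xi_i\|_2$ times a $\chi_{k-1}$ variable. Apply (G1) with $\ell=9mT$ and a union bound over $n\le e^{8m}$ indices. Except with probability $e^{-mT}$,

$$\|(I-x_ix_i^\top)H^\top\xi_i\|_2\le4\sqrt{kT}\,\|\xi_i\|_2\qquad\text{for all }i.$$

If $d\le4m$, this inequality is deterministic. Together with (7) and (8), it gives

$$\|\zeta(x_i)\|_2\le b_i:=\frac{9dT}{k}|v_i^\top\xi_i|+12T\sqrt{\frac dk}\,\|\xi_i\|_2.$$

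Conditional on $H$ alone, the $b_i$ are independent. By (2) and $D\ge d\sigma^2$, their means are at most $21T\sqrt{D/k}$. At most $t\le m$ responses are replaced. Lemma 2 and a union bound therefore show that, except with probability $3e^{-mT}$, (7) holds for $H$ and

$$\|\widehat K-K\|_{\mathrm F}\le e^{CT}\sqrt D.\tag{9}$$

Condition on $H$ and the history before step 4, with these two bounds in force. The clean score errors are independent copies of

$$\big[k\,u^\top(K-\widehat K)u-\operatorname{tr}(K-\widehat K)\big]+k\,u^\top\zeta(u).$$

Both terms are centered. The sphere fourth-moment formula bounds the variance of the first by $2\|K-\widehat K\|_{\mathrm F}^2$. By (8), the second has $L^p$ norm at most $9T\sqrt D$.

Independent centered variables satisfy $\mathbb E|\sum X_i|^p\le2\sum\mathbb E|X_i|^p$ (von Bahr and Esseen, 1965). Each clean block mean thus has expected absolute error at most $\mu=e^{CT}\sqrt D\,h^{-\theta}$. The definition of $g$ gives $gT\ge L$. The probability that at least $g$ clean block means have error exceeding $e^{7T}\mu$ is therefore at most

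$$2^{4g+1}e^{-7gT}\le e^{-3gT}\le\delta^3.$$

The adversary changes at most $t\le g$ blocks. Outside this event, at least $2g+1$ observed block means, and hence their median, lie within $e^{7T}\mu$ of $\operatorname{tr}(K)$. Finally, $h\ge m/g$. □

### A.2 UPPER BOUND AND CHOICE OF BUDGET

*Proof of Theorem 5.* Lemma 4 bounds the first bracket in (5). Suppose $d>4m$. The pilot is complete before any query involving $H$ is submitted, so $B$ is independent of $H$.

Apply (G4) to $I_k\otimes(A-B)$ with $\ell=3L$, and then use Lemma 3. The second bracket in (5) has absolute value at most

$$C\Big(\sqrt{\tfrac Lm}\,\|A-B\|_{\mathrm F}+\tfrac Lm\|A-B\|_{\mathrm{op}}\Big)\le C\sqrt L\,\omega_0+e^{CT}(\omega_0+\sqrt D)\Big(\sqrt{\tfrac Lm}+\tfrac Lm\Big).$$

Since $\min\{m,L\}\le g\le m$ and $\theta\le1/2$,

$$\sqrt{L/m}+L/m\le2T(g/m)^\theta\le2T.$$

Use the last bound for the $\omega_0$ term and the middle bound for the noise term. The inequality $g\le2(L+t)$ then gives (6). The total failure probability is at most $15e^{-mT}+3\delta^3<\delta$. □

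*Proof of the upper bound in Theorem 1.* For PSD $A$ with trace at most $2$, we have $\lambda_{m+1}\le2/m$ and $\sum_{j>m}\lambda_j^2\le4/m$. Hence $\omega_0\le4/m$. Fix the constant $C\ge1$ in (6) and choose $m=\lceil C_0R\rceil$, where $C_0\ge2C/\theta$. This ensures $m\ge\max\{4,t\}$.

The first term in (6) vanishes unless $d>4m$. In that case $N<d$, so $m\ge C_0(\sqrt L/\varepsilon+L/\log L)$. It follows that $e^{CL/m}\le\sqrt L$, and the term is at most $8C\varepsilon/C_0$.

The second term vanishes if $\kappa=0$. Otherwise $\sqrt D=\varepsilon\kappa^\theta$, and it equals

$$C\varepsilon\left[\kappa\,e^{CL/(\theta m)}\frac{L+t}{m}\right]^\theta.$$

Since $L/m\le\log(1+1/\kappa)/C_0$ and $t/m\le1/[C_0(1+\kappa)]$, the bracket is at most

$$\frac{\kappa\sqrt{1+1/\kappa}}{C_0}\left(\log(1+1/\kappa)+\frac1{1+\kappa}\right)\le\frac2{C_0}.$$

The last step uses $\log(1+x)\le x/\sqrt{1+x}$. A sufficiently large $C_0$, depending only on $p$, makes the total error at most $\varepsilon\le\varepsilon\tau$. □

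### A.3 NOISE AND CORRUPTION LOWER BOUNDS

**Lemma 8 (Rare informative responses).** *Put $c_p=(2\cdot4^p)^{-1/(p-1)}$. An algorithm achieving (1) with at most $q$ queries satisfies*

$$q\ge\frac{c_p}{2}\max\left\{\frac L{\log(1+1/\kappa)},\ t(1+\kappa)\right\}.$$

*Proof.* The matrices $A_0=I/d$ and $A_1=(1+4\varepsilon)I/d$ have disjoint success intervals. Give $A_0$ an exact oracle. Set $a=c_p\kappa$, and let the clean response for $A_1$ be

$$A_0v+\frac{4\varepsilon}{d}(1+a)Jv,\qquad J\sim\operatorname{Bernoulli}\Big(\frac1{1+a}\Big),\tag{10}$$

with a fresh $J$ on each call. Its mean is $A_1v$, and its noise is parallel to $v$. The $p$th moment of that noise is

$$\left(\frac{4\varepsilon}d\right)^p\frac{a^p+a}{1+a}\le2\left(\frac{4\varepsilon}d\right)^pa^{p-1}=(\sqrt\rho\,\sigma)^p.$$

Thus (2) holds.

Draw $q$ indicators in advance. If they all vanish, the algorithm sees exactly its transcript for $A_0$. For $\kappa>0$, this forces $\delta\ge(1-\delta)(1+1/a)^{-q}$. The first bound follows from $\log((1-\delta)/\delta)\ge L/2$ and $\log(1+1/a)\le c_p^{-1}\log(1+1/\kappa)$.

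For $t\ge1$, let the adversary replace the first $t$ responses having $J=1$ by $A_0v$. If $q\le t(1+a)/2$, Markov's inequality shows that at most $t$ indicators equal one with probability at least $1/2$. This event is independent of the algorithm's randomness and again produces the transcript for $A_0$. The failure probability on $A_1$ is then at least $0.45$, a contradiction. □

Lemma 9 in Appendix B supplies $q=\Omega(N)$. Averaging the three lower bounds completes the proof of Theorem 1.

### A.4 FIXED COVARIANCE

*Proof of Theorem 6.* Put $D=d\sigma^2$. The pilot proof uses only the total noise moment. The directional assumption enters only in Appendix A.1, where we replace it as follows.

By (G1) and (G2), $\|\Sigma^{1/2}H\|_{\mathrm F}\le2\sigma\sqrt{kT}$ except with probability $e^{-mT}$. This is deterministic when $H=\sqrt d\,I$. Conditional on an $H$ satisfying this bound and (7), equation (8) gives

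$$\mathbb E\|\zeta(x)\|_2^2\le\frac{36T^2D}{k},\qquad \mathbb E\big(k\,u^\top\zeta(u)\big)^2\le\frac{9dT}{k}\operatorname{tr}(H^\top\Sigma H)\le36T^2D.$$

Lemma 2 with $b_i=\|\zeta(x_i)\|_2$ yields (9). The rest of the upper bound is unchanged.

For the lower bound, use (10) with $p=2$ and $\rho=1/d$. Its noise covariance is $s^2vv^\top$ for a constant $s^2\le\sigma^2/d$. Add $s\sqrt{1+a}\,J(I-vv^\top)\gamma$, where $\gamma$ is a fresh standard Gaussian vector. The covariance becomes $s^2I$, and responses with $J=0$ are unchanged. Both arguments in Lemma 8 still apply. Exact oracles have fixed covariance zero, so Lemma 9 applies as well. □

## B THE EXACT-PRODUCT TERM FOR ADAPTIVE QUERIES

**Lemma 9 (Exact-product lower bound).** *Achieving (1) requires $\Omega(N)$ queries even when all responses are exact.*

*Proof.* At least one query is needed to separate $I/d$ from $2I/d$. If $q>d/2$, there is nothing to prove. Otherwise set $r=2q\le d$.

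Draw a symmetric $r\times r$ matrix $W$ from the Gaussian orthogonal ensemble (GOE), with density $\varphi(x)\propto e^{-\|x\|_{\mathrm F}^2/4}$. Define

$$A(W)=\operatorname{diag}\left(\frac{5I_r}{4r}+\frac W{32r^{3/2}},\ 0\right).$$

For each unit $v$, $v^\top Wv$ has law $N(0,2)$. A $1/4$-net with at most $9^r$ points gives

$$\Pr\{\|W\|_{\mathrm{op}}>8\sqrt r\}\le2\cdot9^re^{-4r}<0.055.$$

Outside this event, $A(W)$ is PSD with trace in $[1,3/2]$. On inputs outside the class, truncate the algorithm at $q$ calls and define its output arbitrarily.

Fix the algorithm's seed. Each query is simulated by one product with $W$. We use Lemma 10 of Anonymous (2026): the transcript can be augmented to the products on a $q$-dimensional subspace, conditional on which the block of $W$ on the orthogonal complement is GOE of size $r-q=q$. Let $\Pi$ project onto that complement.

Let $\Delta=\Delta(W)$ be determined by the augmented transcript and satisfy

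$$\Delta=\Pi\Delta\Pi\succeq0,\qquad \operatorname{tr}(\Delta)=\lambda:=128\varepsilon r^{3/2}.$$

By induction over the queries, $W$ and $W+\Delta$ produce the same transcript. Conditional on it, adding $\Delta$ is a fixed Gaussian translation. Hence $W+\Delta$ has density $\varphi(x-\Delta(x))$, with likelihood ratio

$$\exp\big(\langle x,\Delta(x)\rangle/2-\|\Delta(x)\|_{\mathrm F}^2/4\big)\tag{11}$$

relative to $W$.

Let $F(x)$ indicate that $A(x)$ is in the class and the algorithm fails on it. Averaged over the seed, $F(x)$ is at most $\delta$ for every $x$. When $\|W\|_{\mathrm{op}}\le8\sqrt r$, both $A(W)$ and $A(W+\Delta)$ are in the class. Their traces differ by $4\varepsilon$, so their success intervals are disjoint, yet the output is the same. Averaging over $W$ and the seed gives

$$\mathbb EF(W+\Delta)\ge0.945-\delta>0.8.\tag{12}$$

**A diffuse shift.** Take $\Delta=\lambda\Pi/q$. The second moment of (11) is $\exp(\|\Delta\|_{\mathrm F}^2/2)=\exp((128\varepsilon r)^2)$. Cauchy–Schwarz and (12) imply $0.64\le\delta\exp((128\varepsilon r)^2)$. Thus

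$$(128\varepsilon r)^2\ge L/2>1.\tag{13}$$

**A rank-one shift.** Take $\Delta=\lambda uu^\top$, for a measurable choice of unit $u\in\operatorname{range}(\Pi)$. For every seed, the density of $W+\Delta$ is at most

$$\psi(x)=\sup_{\|z\|_2=1}\varphi(x-\lambda zz^\top).$$

Because $\psi$ does not depend on the seed, (12) gives $0.8\le\delta\int\psi$.

A sphere net of radius $1/(2\lambda r)$ covers $\{\lambda zz^\top\}$ by at most $(1+4\lambda r)^r$ Frobenius balls of radius $1/r$. For $\|E\|_{\mathrm F}\le1/r$, we have $\|y-E\|_{\mathrm F}^2\ge(1-r^{-2})\|y\|_{\mathrm F}^2-1$. Each ball therefore contributes at most

$$e^{1/4}(1-r^{-2})^{-r(r+1)/4}\le e^{3/4}<3$$

to $\int\psi$. Since $\varepsilon<1/8$, we obtain $0.8\le3\delta(1+64r^{5/2})^r$, and hence $L\le Cr\log r$. Considering $r\ge L$ and $r<L$ separately gives $r=\Omega(L/\log L)$. Together with (13), this proves the lemma. □

## C PILOT PROOF AND A GAUSSIAN INVERSE TAIL BOUND

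Both stages of the pilot are instances of one regression step.

**Lemma 10 (Perturbed regression).** *Let $m\le j\le2m$. Fix $U\in\mathbb R^{d\times j}$ with orthonormal columns, put $M=A(I-UU^\top)$, and draw a standard Gaussian $G\in\mathbb R^{d\times2j}$. With probability at least $1-4e^{-mT}$, simultaneously for all $E$, the matrix*

$$M'=A-(AG+E)(U^\top G)^\dagger U^\top$$

*satisfies*

$$\omega(M')\le e^{CT}b,\qquad \|M'\|_{\mathrm F}\le4\|M\|_{\mathrm F}+e^{CT}b,\qquad b=\omega(M)+\frac{\|E\|_{\mathrm F}}{\sqrt m}.$$

*Proof.* The Gaussian matrix $X=U^\top G$ has full row rank almost surely. Since $AG=AUX+MG$,

$$M'=M-(MG+E)X^\dagger U^\top.\tag{14}$$

By (G3), $\|X^\dagger\|_{\mathrm{op}}\le4e^T/\sqrt m$ except with probability $e^{-mT}$.

We need a sharper bound on the Frobenius norm. Consider the closed set of full-row-rank matrices $X_0$ with $\|X_0^\dagger\|_{\mathrm F}\le3$ and $\|X_0^\dagger\|_{\mathrm{op}}\le8/\sqrt m$. By (G3), it has Gaussian measure at least $1-4/27-1/16>1/2$. By (G1), except with probability $e^{-mT}$, it contains an $X_0$ with $\|X-X_0\|_{\mathrm F}\le\sqrt{2mT}$. Since $X_0X_0^\dagger=I$,

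$$X^\dagger=X^\dagger XX_0^\dagger+X^\dagger(X_0-X)X_0^\dagger.$$

The matrix $X^\dagger X$ is an orthogonal projection, so

$$\|X^\dagger\|_{\mathrm F}\le3+\frac{4e^T}{\sqrt m}\cdot\sqrt{2mT}\cdot\frac8{\sqrt m}\le3+\frac{e^{CT}}{\sqrt m}.$$

Because $MU=0$, the matrix $MG$ is independent of $X$. Condition on $X$ and apply (G1) and (G2) to each norm of $MGX^\dagger$. The Lipschitz constant is $\|M\|_{\mathrm{op}}\|X^\dagger\|_{\mathrm{op}}$, so the deviation at $\ell=mT$ is at most $e^{CT}\|M\|_{\mathrm{op}}$. Except with further probability $2e^{-mT}$,

$$\|MGX^\dagger\|_{\mathrm F}\le3\|M\|_{\mathrm F}+e^{CT}\omega(M),\qquad \|MGX^\dagger\|_{\mathrm{op}}\le e^{CT}\omega(M).$$

Every $E$ satisfies $\|EX^\dagger\|_{\mathrm F}\le4e^T\|E\|_{\mathrm F}/\sqrt m$. Substitution in (14) proves both bounds. □

*Proof of Lemma 3.* Write $E_j=Y_j-AG_j$. Conditional on a $G_j$ satisfying (7), the clean errors in batch $j$ are independent. Their mean norms are at most $3\sqrt{dT}\,\sigma\le3\sqrt{TD}$. Lemma 2 gives

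$$\|E_j\|_{\mathrm F}/\sqrt m\le e^{CT}\sqrt D,\qquad j=1,2,$$

with total failure probability at most $4e^{-mT}$, including (7).

Apply Lemma 10 to $G_1$, with $U$ containing the $m$ eigenvectors of largest absolute eigenvalue. The resulting $M_1=A-Y_1(U^\top G_1)^\dagger U^\top$ satisfies

$$\omega(M_1)\le e^{CT}(\omega_0+\sqrt D),\qquad \|M_1\|_{\mathrm F}\le4\sqrt m\,\omega_0+e^{CT}(\omega_0+\sqrt D).$$

Since $(I-QQ^\top)Y_1=0$, we have $(I-QQ^\top)A=(I-QQ^\top)M_1$. By symmetry of $A$, the matrix $A(I-QQ^\top)$ obeys the same two bounds.

Now condition on the first batch, including the adversary's replacements. This fixes $Q$ and leaves $G_2$ standard Gaussian. Apply Lemma 10 with $U=Q$, $G=G_2$ and $E=E_2$, for which $M'=A-B$. The lemma is uniform in $E$, so dependence of $E_j$ on $G_j$ is allowed in both applications. They add at most $8e^{-mT}$ to the failure probability and give the stated bounds. □

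## D A LOWER BOUND FOR NOISE ORTHOGONAL TO THE QUERY

*Proof of Proposition 7.* Suppose $q\ge1$ queries suffice. We may assume $r=2q\le d$. Put

$$k=\left\lfloor\frac1{128^2r\varepsilon^2}\right\rfloor.$$

The exact oracle belongs to the class, so (13) gives $k\le r$. If $k=0$, then $q=\Omega(\varepsilon^{-2})$. Otherwise $rk\ge(2\cdot128^2\varepsilon^2)^{-1}$. If also $rk<36$, then $\varepsilon^{-2}$ is bounded and the claim follows from $q\ge1$. Assume from now on that $rk\ge36$.

Draw a standard Gaussian $X\in\mathbb R^{r\times k}$, and set

$$A=\operatorname{diag}(\alpha XX^\top,0),\qquad \alpha=\frac3{2rk}.$$

Its trace has mean $3/2$ and variance $9/(2rk)$, so it lies in $[1,2]$ with probability at least $1/2$. Use the noise $\sigma(I-vv^\top)\gamma/\sqrt r$, where $\gamma$ is standard Gaussian on the first $r$ coordinates and zero elsewhere. This satisfies (2) with $\rho=0$. The algorithm must therefore have

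$$\Pr\{|\widehat\tau-\tau|\le2\varepsilon\}\ge0.45.\tag{15}$$

Let $\bar v_i$ be the first $r$ coordinates of query $i$. Strengthen the oracle to reveal first $w_i=X^\top\bar v_i$ and then $\alpha Xw_i+\sigma\gamma_i/\sqrt r$. These determine the original response, because $v_i^\top Av_i=\alpha\|w_i\|_2^2$. At the end, also reveal $X^\top$ on a $q$-dimensional subspace containing all the $\bar v_i$.

Each observation is linear in $X$, with coefficients determined by earlier observations, and is either exact or has independent Gaussian noise. Successive Gaussian conditioning therefore applies. In an orthonormal basis of the remaining $q$ directions, the rows of $X$ are conditionally independent Gaussians with common precision matrix

$$I_k+\frac{\alpha^2r}{\sigma^2}\sum_{i=1}^qw_iw_i^\top.$$

Here we take $\sigma>0$, since the claim is trivial otherwise.

By (G1) and (G2), $\|X\|_{\mathrm{op}}\le4\sqrt r$ with probability at least $1-e^{-2r}>0.98$. The observable event $\max_i\|w_i\|_2\le4\sqrt r$ has at least this probability.

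Suppose $q\le\sigma^2k^3/72$. On that event, the second term of the precision has trace at most $36q/(\sigma^2k^2)\le k/2$. At least $k/2$ eigenvalues of the posterior covariance are then at least $1/2$. Thus $\|X\|_{\mathrm F}^2$ is conditionally a sum of independent terms, at least $s=rk/4\ge9$ of which are squares of Gaussians with variance at least $1/2$.

Whatever its mean, each such square has a characteristic function of modulus at most $(1+z^2)^{-1/4}$. Fourier inversion bounds the conditional density of $\|X\|_{\mathrm F}^2$ by

$$\frac1{2\pi}\int_{\mathbb R}(1+z^2)^{-s/4}\,dz\le\frac1{2\pi}\int_{\mathbb R}\frac{dz}{1+sz^2/4}=\frac1{\sqrt s}.$$

An interval of length $4\varepsilon$ consequently contains $\tau$ with conditional probability at most

$$\frac{4\varepsilon}{\alpha\sqrt s}=\frac{16}{3}\varepsilon\sqrt{rk}\le\frac1{24}.$$

The probability in (15) is then at most $1/24+0.02$, a contradiction. Hence $q>\sigma^2k^3/72$. Since $k=\Omega(1/(q\varepsilon^2))$, we conclude that $q^4=\Omega(\sigma^2\varepsilon^{-6})$. □
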